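# Analytic Implicit Functions in Parametrized Nonconvex Programming with Regular Analytic Constraints

Claude

*Autonomous unpublished manuscript*

**Introduction.** The differential stability of a programming problem is studied by moving its feasible points together with the parameter. Consider the constraints $x\in B$, $g(x,w)\in C$, where $B$ and $C$ are closed convex sets in Banach spaces. Nguyen Dinh Hoa [13] bounded the Dini derivatives of the extremal value function under the regularity condition $(R^r)$ of Robinson [17] and Penot [14]. This condition replaces the hypothesis of the implicit function theorem. We show that it also yields the characteristic conclusion of that theorem, namely smooth families of feasible points. The sets $B$ and $C$ may have empty interiors, no subspace is assumed complemented, and the Banach spaces are arbitrary.

For analytic $g$, and under $(R^r)$, we prove the following.

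- Convex combinations of nearby feasible pairs $(x,w)$ can be made feasible by a correction of $x$ which is analytic in the weights and is bounded by a multiple of their variance (Theorem 3.2).
- Let $w=Ta$, with $T$ bounded and linear. Every such system has local feasible selections analytic in $a$ if and only if $T$ is right 2-nuclear. This covers finitely many parameters, and between Hilbert spaces it means that $T$ is Hilbert–Schmidt. For every other $T$, some regular linear system has no selection of class $C^s$, $s>2$. We also find the exact condition for $1<s<2$ (Theorem 4.1).
- Over a finite dimensional cube, every continuous selection of regular feasible points is a uniform limit of analytic feasible selections (Theorem 4.4).
- For finitely many parameters, the tangent cones determine exactly the derivatives of the $C^1$ selections through a given point (Theorem 4.5).

For finitely many parameters and $g$ of class $C^s$, with $s>1$ not an integer, we obtain local selections of the same class (Theorem 5.1).

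The closest results known to us in this generality descend from the Bartle–Graves theorem [2]. Dontchev [5] obtained continuous selections which are calm at the reference point. De Jeu and Messerschmidt [9] obtained continuous right inverses on cones, and Messerschmidt [12] obtained selections which are pointwise Lipschitzian on a dense set. For equations, An and Neeb [1] replace complemented kernels by an exactness hypothesis. Lifting functions term by term through a linear surjection is a classical device (see Kaballo [10]), and monomial series on $\ell_1$ were studied by Ryan [18] and Lempert [11]. We use both ideas. The additional point is that monomials are nonnegative on a simplex, so that each correction can be made a convex combination.

Section I contains the preliminaries, and Section II the problem and the regularity condition. The fundamental lemma (Lemma 3.1) is proved in Section III and the main results in Section IV. Finite smoothness is treated in Section V. We close with a comparison of regularity conditions and some conclusions.

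**I. Preliminaries.** All spaces are real Banach spaces, and $\mathbb B$ denotes the closed unit ball. The letter $c$ denotes constants which may change from line to line.

1\. **Tangent cones.** For a closed convex set $K\subset P$ and $p\in K$, the *radial tangent cone* is $T^r_pK=\operatorname{cone}(K-p)$. Its closure is the *tangent cone* $T_pK$. A $C^1$ mapping $G$ into a space $V$ is *regular* at $p\in K$ if $G'(p)(T_p^rK)=V$. It is *$\kappa$-regular* at $p$ if

$$\kappa\mathbb B\subset G'(p)\big((K-p)\cap\mathbb B\big).\tag{1}$$

LEMMA 1.1. (a) *If $Q$ is bounded, closed and convex, $A$ is bounded and linear, and $2\kappa\mathbb B\subset AQ+\kappa\mathbb B$, then $\kappa\mathbb B\subset AQ$.*

(b) *If $G$ is regular at $p_0$, then for some $\kappa>0$ it is $\kappa$-regular at all points of $K$ near $p_0$.*

Proof. (a) Let $y\in\kappa\mathbb B$. Applying the hypothesis to $2y$, and then repeatedly to twice the remainder, we get $y=A\sum_{j\ge1}2^{-j}q_j$ with $q_j\in Q$.

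(b) By the Robinson–Ursescu theorem [16], the set $G'(p_0)((K-p_0)\cap\frac12\mathbb B)$ contains a ball $2\kappa\mathbb B$. For $p$ near $p_0$, part (a) applies to $A=G'(p)$ and $Q=(K-p)\cap\mathbb B$. ∎

2\. **Smooth and analytic mappings.** Let $s=k+\alpha$, with $k\ge1$ an integer and $0<\alpha<1$. A mapping is of class $C^s$ if its Fréchet derivatives of orders $0,\dots,k$ are bounded and the last one is $\alpha$-Hölder.

A mapping is *analytic* if near each point it is the sum of a power series whose symmetric multilinear coefficients satisfy $\sum\|G_n\|R^n<\infty$ for some $R>0$. Equivalently, it has local holomorphic extensions to the complexified spaces (see [3]).

3\. **Series on $\ell_1$.** Let $\Gamma$ be a bounded subset of $P$. We write $\delta_p$ for the unit vectors of $\ell_1(\Gamma)$, and set

$$\Delta=\Big\{u\in\ell_1(\Gamma):u\ge0,\ \sum_p u_p=1\Big\},$$

$$m(u)=\sum_pu_p\,p,\qquad \sigma(u)=\sum_{p,q}|u_p||u_q|\,\|p-q\|^2 .$$

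Given $\varepsilon>0$, let $\Omega$ be the open set $\{u:\|u\|<2,\ \sigma(u)<\varepsilon^2\}$.

A *series* is a formal sum $F=\sum_\alpha F_\alpha u^\alpha$, where $\alpha$ runs over the finitely supported multi-indices on $\Gamma$ and the coefficients lie in a Banach space. Its *majorant* is

$$|F|(u)=\sum_\alpha\|F_\alpha\|\,|u^\alpha|.$$

Inequalities between majorants are understood to hold on $\Omega$. Majorants are subadditive and submultiplicative. The series with bounded majorant form a Banach space under the norm $\sup_\Omega|F|$, and their sums and products commute with evaluation at points of $\Omega$.

The sum of such a series is analytic on $\Omega$. Indeed, define $\Omega_{\mathbb C}$ in complex $\ell_1(\Gamma)$ by the same inequalities. The homogeneous parts of $F$ are continuous polynomials. Their sum converges uniformly on each $\theta\Omega_{\mathbb C}$, $0<\theta<1$, and these open sets cover $\Omega_{\mathbb C}$. The resulting holomorphic function is bounded by $|F|$.

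4\. **Classes of operators.** Consider bounded linear operators $T:Z\to W$ of the form

$$Ta=\sum_n\mu_n\varphi_n(a)\,w_n,\tag{2}$$

where the sum is at most countable, $\mu_n>0$, $\sum\mu_n=1$, $\varphi_n\in Z'$ and $\sup\|w_n\|<\infty$. We write $T\in\mathcal N_2$ if there is such a representation with

$$\sum_n\mu_n\varphi_n(a)^2\le c\|a\|^2.\tag{3}$$

For $1<s<2$ we write $T\in\mathcal N_s$ if there is one with

$$\mu\{n:|\varphi_n(a)|>\lambda\}\le c\lambda^{-s}\qquad(\|a\|\le1,\ \lambda>0).\tag{4}$$

In both cases $\sum\mu_n|\varphi_n(a)|\le c\|a\|$.

Distributing the factors $\mu_n^{1/2}$, we see that $T\in\mathcal N_2$ means

$$Ta=\sum_n\langle a_n^*,a\rangle v_n,\qquad \sum_n\langle a_n^*,a\rangle^2\le\|a\|^2,\qquad\sum_n\|v_n\|^2<\infty .$$

These are the *right 2-nuclear* operators (see Persson [15]). They include the operators of finite rank. Between Hilbert spaces they are exactly the Hilbert–Schmidt operators.

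**II. Regularity condition.** Let $B\subset X$ and $C\subset Y$ be closed convex sets, and let $g$ map an open subset of $X\times W$ into $Y$. We consider the problem

$$(\mathscr P_w)\qquad\text{minimize } f(x,w)\quad\text{subject to } x\in B\text{ and } g(x,w)\in C.$$

Its feasible set is denoted by $S(w)$ and its extremal value by $f_{\inf}(w)$. The regularity condition at a pair $(x,w)\in\operatorname{graph}S$ is

$$(R^r)\qquad g'_x(x,w)(T^r_xB)-T^r_{g(x,w)}C=Y.$$

We shall use Robinson's stability theorem ([17]; see also [4, Section 2.3]).

PROPOSITION 2.1. *Let $x_0\in S(0)$, let $g$ be $C^1$ near $(x_0,0)$, and let $(R^r)$ hold there. Then, for $(x,w)$ near $(x_0,0)$,*

$$d(x,S(w))\le c\,\big(d(x,B)+d(g(x,w),C)\big).\tag{5}$$

*In particular, $d(x_0,S(w))\le c\|w\|$ for small $w$.*

It is convenient to put

$$K=B\times C\times W,\qquad G(x,y,w)=(g(x,w)-y,\ w).\tag{6}$$

Then $(R^r)$ at $(x,w)$ says exactly that $G$ is regular at $(x,g(x,w),w)$.

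**III. Mixtures of feasible points.** If $G$ is affine, the point $m(u)$ lies in $K$ and is mapped to $\sum u_pG(p)$ whenever $\Gamma\subset K$ and $u\in\Delta$. The following lemma constructs an analytic substitute for $m$ when $G$ is nonlinear.

LEMMA 3.1. *Let $K\subset P$ be closed and convex. Let $G$ be a power series at the origin, with values in $V$ and symmetric coefficients $G_n$. Assume that, for some $R,M,\kappa>0$,*

(a) $\sum n\|G_n\|R^{n-1}\le M$ *and* $\sum n(n-1)\|G_n\|R^{n-2}\le M$;

(b) $\Gamma\subset K\cap\frac R3\mathbb B$, *and $G$ is $\kappa$-regular at every point of $\Gamma$.*

*Put $c_0=12M/\kappa$, and choose $\varepsilon>0$ so that*

$$c_0\varepsilon^2\le\min(1,R/3),\qquad M(5c_0\varepsilon^2+2\varepsilon)\le\kappa/2 .$$

*Then there is a series $\rho$ with $|\rho|\le c_0\sigma$ such that $\Phi=m+\rho$ satisfies*

$$\Phi(u)\in K,\qquad G(\Phi(u))=\sum_pu_pG(p)\qquad\text{for all }u\in\Delta\cap\Omega.\tag{7}$$

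Proof. Let $F_0,F_1$ be series with majorants at most $R$. By (a), $|G'(F_0)|\le M$. Moreover,

$$\begin{aligned}G'(F_1)-G'(F_0)&=J(F_1-F_0,\,\cdot\,),\\ G(F_1)-G(F_0)-G'(F_0)(F_1-F_0)&=H(F_1-F_0,F_1-F_0),\end{aligned}\tag{8}$$

where

$$J=\int_0^1G''((1-t)F_0+tF_1)\,dt,\qquad H=\int_0^1(1-t)\,G''((1-t)F_0+tF_1)\,dt .$$

These are series whose coefficients are bilinear mappings, and $|J|,|H|\le M$.

We have $|m|\le2R/3$. The linear series $d_p=\sum_qu_q(p-q)$ equals $p-m$ on $\Delta$. The Cauchy–Schwarz inequality gives

$$\sum_p|u_p|\,|d_p|\le2\varepsilon,\qquad\sum_p|u_p|\,|d_p|^2\le2\sigma.\tag{9}$$

We shall construct series $\rho_j,r_j$ such that, with $\Phi_j=m+\rho_j$,

$$|\rho_j|\le(1-2^{-j})c_0\sigma,\qquad|r_j|\le2^{1-j}M\sigma,\tag{10}$$

$$\Phi_j(u)\in K,\qquad G(\Phi_j(u))+r_j(u)=\sum_pu_pG(p)\qquad(u\in\Delta\cap\Omega).\tag{11}$$

Notice that (10) implies $|\rho_j|\le1$ and $|\Phi_j|\le R$.

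Let $\rho_0=0$ and $r_0=\sum_pu_pH_p(d_p,d_p)$, where $H_p$ corresponds in (8) to $F_0=m$, $F_1=p$. Then (10) follows from (9). To get (11), multiply the second formula in (8) by $u_p$ and sum over $p$. The linear terms cancel on $\Delta$.

Suppose that $\rho_j$ and $r_j=\sum y_\alpha u^\alpha$ have been constructed. Put $t_\alpha=\|y_\alpha\|/\kappa$. By (1), for every $\alpha$ and every $p\in\Gamma$ there is $k_{\alpha p}\in K$ with

$$\|k_{\alpha p}-p\|\le1,\qquad t_\alpha G'(p)(k_{\alpha p}-p)=y_\alpha .$$

Define

$$\tau=\sum_\alpha t_\alpha u^\alpha,\qquad v_p=\sum_\alpha t_\alpha u^\alpha(k_{\alpha p}-p),\qquad h=\sum_pu_pv_p-\tau\rho_j,$$

and set $\rho_{j+1}=\rho_j+h$. Then $G'(p)v_p=r_j$, and

$$|v_p|\le|\tau|=|r_j|/\kappa\le2^{-j}c_0\sigma/6,\qquad|h|\le3|\tau|\le2^{-j-1}c_0\sigma .$$

This proves the first inequality in (10) for $j+1$.

On $\Delta\cap\Omega$ we have $0\le\tau\le1$ and

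$$\Phi_{j+1}=(1-\tau)\Phi_j+\sum_{\alpha,p}t_\alpha u^\alpha u_p\,k_{\alpha p}.$$

This is a countable convex combination of a bounded family of points of $K$. Hence it belongs to $K$.

Let $H$ correspond in (8) to the pair $\Phi_j,\Phi_{j+1}$, and let $J_p$ correspond to the pair $p,\Phi_j$. On $\Delta\cap\Omega$ we have $\Phi_j-p=\rho_j-d_p$, and therefore

$$G(\Phi_{j+1})=G(\Phi_j)+r_j+\sum_pu_pJ_p(\rho_j-d_p,v_p)-\tau G'(\Phi_j)\rho_j+H(h,h).$$

Thus (11) holds for $j+1$ if we define the series

$$r_{j+1}=\tau G'(\Phi_j)\rho_j-\sum_pu_pJ_p(\rho_j-d_p,v_p)-H(h,h).$$

By (9) and the choice of $\varepsilon$,

$$|r_{j+1}|\le M\big(3|\rho_j|+2\varepsilon+9|\tau|\big)|\tau|\le M(5c_0\varepsilon^2+2\varepsilon)|\tau|\le\tfrac12|r_j| .$$

The induction is complete. By the estimate of $h$, the series $\rho_j$ converge to a series $\rho$ with $|\rho|\le c_0\sigma$. Passing to the limit in (11), we obtain (7). ∎

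THEOREM 3.2. *Let $g$ be analytic near $p_0=(x_0,0)\in\operatorname{graph}S$, and let $(R^r)$ hold at $p_0$. Then there are a bounded neighborhood $\Gamma$ of $p_0$ in $\operatorname{graph}S$ and an analytic mapping $\Phi$ from the ball $\|u\|<2$ of $\ell_1(\Gamma)$ into $X$ such that, writing $p=(x_p,w_p)$,*

$$\Phi(u)\in S\Big(\sum_pu_pw_p\Big)\quad\text{for all }u\in\Delta,\tag{12}$$

$$\Phi(u)=\sum_pu_px_p+\rho(u),\qquad\|\rho(u)\|\le c\,\sigma(u).\tag{13}$$

*In particular, $\Phi(\delta_p)=x_p$. For every $\Gamma'\subset\Gamma$, the restriction of $\rho$ to $\ell_1(\Gamma')$ satisfies*

$$\|D^k\rho(u)\|\le c_k(\operatorname{diam}\Gamma')^2\qquad(\|u\|\le3/2,\ k\ge0).\tag{14}$$

Proof. Use (6), identify a feasible pair with the triple $(x,g(x,w),w)$, and translate $p_0$ to the origin. Near $p_0$ this identification changes distances by a bounded factor.

Analyticity and Lemma 1.1 give $R,M,\kappa$ for which Lemma 3.1 applies to every sufficiently small neighborhood $\Gamma$. Since $\varepsilon$ depends only on these numbers, we may take $\operatorname{diam}\Gamma\le\varepsilon/2$. Then $\Omega$ is the whole ball $\|u\|<2$. The $X$-component of the mapping in Lemma 3.1 satisfies (12) and (13).

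On the complex ball of radius $2$ in $\ell_1(\Gamma')$, the remainder is bounded by $c(\operatorname{diam}\Gamma')^2$. Cauchy's inequalities give (14). ∎

**IV. Analytic stability of the feasible set.** Let the parameter $a\in Z$ act through a bounded linear operator $T:Z\to W$. We say that $T$ *admits implicit functions* of a given class if the following holds for all $X,Y,B,C,g,x_0$ as in Theorem 3.2. For each neighborhood $\mathscr U$ of $x_0$ there is a mapping $x(\cdot)$ of that class, defined near $0\in Z$, with

$$x(a)\in S(Ta)\cap\mathscr U .$$

One cannot also require $x(0)=x_0$, as the regular system $x\ge a$, $x\ge-a$ shows at the origin.

THEOREM 4.1. *The following statements are equivalent:*

(i) $T\in\mathcal N_2$;

(ii) *$T$ admits analytic implicit functions;*

(iii) *$T$ admits implicit functions of class $C^s$ for some noninteger $s>2$.*

*For $1<s<2$, the operator $T$ admits implicit functions of class $C^s$ if and only if $T\in\mathcal N_s$.*

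Proof. *Sufficiency.* Take $\Gamma$ and $\Phi$ from Theorem 3.2, and a representation (2). Given a small $\eta>0$, rescale $w_n$ and $\varphi_n$ so that $\|w_n\|\le\eta$. By Proposition 2.1 there are points $p_n^\pm\in\Gamma$, within $c\eta$ of $p_0$, whose $W$-components are $\pm w_n$.

Let $\psi\ge0$ satisfy $\psi(t)-\psi(-t)=t$. Put

$$u(a)=\sum_n\mu_n\big[\psi(\varphi_n(a))\,\delta_{p_n^+}+\psi(-\varphi_n(a))\,\delta_{p_n^-}\big]+u_0(a)\,\delta_{p_0},\tag{15}$$

where $u_0(a)$ makes the total mass equal to $1$. Then $\sum_pu_p(a)w_p=Ta$. Whenever $u_0(a)\ge0$, the point $x(a)=\Phi(u(a))$ belongs to $S(Ta)$. By (13) it also belongs to $\mathscr U$ if $\eta$ is small.

If (3) holds, choose $\psi(t)=\frac12(t+\frac12)^2$. Then $u$ is a continuous quadratic polynomial from $Z$ into $\ell_1(\Gamma)$, and

$$u_0(a)=\tfrac34-\sum_n\mu_n\varphi_n(a)^2\ge0$$

for small $a$. Hence $x(\cdot)$ is an analytic selection. This proves (i) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (iii) is clear.

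If (4) holds, choose $\psi(t)=\frac12\big(t+\sqrt{t^2+1/4}\big)$. Then $u_0(a)\ge\frac12-\sum\mu_n|\varphi_n(a)|\ge0$ for small $a$. Let $\|h\|\le1$ and $t=\|a-a'\|>0$, and put

$$\xi_n=\max\big(|\varphi_n(a-a')|/t,\ |\varphi_n(h)|\big).$$

By (4), $\mu\{\xi>\lambda\}\le c\lambda^{-s}$. Since $\psi'$ is bounded and Lipschitzian, and $1<s<2$,

$$\sum_n\mu_n\big|\psi'(\pm\varphi_n(a))-\psi'(\pm\varphi_n(a'))\big|\,|\varphi_n(h)|\le ct\sum_{\xi_n\le1/t}\mu_n\xi_n^2+c\sum_{\xi_n>1/t}\mu_n\xi_n\le ct^{s-1}.$$

So the termwise derivative of (15) is bounded and $(s-1)$-Hölder in the operator norm. Termwise integration along segments shows that it is the Fréchet derivative. Thus $u$ is $C^s$ near $0$, and by (14) so is $\Phi\circ u$.

*Necessity.* Let $(w_i)_{i\in I}$ list the unit ball of $W$. Consider the linear system

$$x\in\ell_1(I),\qquad x\ge0,\qquad\sum_ix_iw_i=w.\tag{16}$$

It satisfies $(R^r)$ at $(0,0)$. Let $x(a)$ be a $C^s$ solution for $w=Ta$. After replacing $T$ by a multiple, we may assume that it is defined on a neighborhood of the closed unit ball. Differentiation gives

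$$Th=\sum_i(x'(0)h)_i\,w_i.\tag{17}$$

Fix $h$ with $\|h\|\le1$, and put $\nu_i=x_i(0)$ and $b_i=|(x'(0)h)_i|$. The constants below do not depend on $h$.

Let $1<s<2$. Taylor's formula and the inequalities $x(\pm th)\ge0$ give

$$\sum_i(tb_i-\nu_i)_+\le ct^s\qquad(0<t\le1).$$

Hence $b_i=0$ whenever $\nu_i=0$, and

$$\sum_{i:\ b_i>2\nu_i/t}\nu_i\le ct^s.\tag{18}$$

For $t>1$ this bound is trivial.

Let $s>2$. We may assume $s<3$, and we use a summed form of Glaeser's inequality [7]. Write

$$x(th)=x(0)+tx'(0)h+\tfrac12t^2x''(0)(h,h)+E(t),\qquad\|E(t)\|\le c|t|^s,$$

and put

$$q_i=\tfrac12|x''(0)(h,h)_i|+\sum_{k\ge0}4^k\big(|E_i(2^{-k})|+|E_i(-2^{-k})|\big).$$

Since $s>2$, we have $\sum q_i\le c$. Nonnegativity gives $tb_i\le\nu_i+t^2q_i$ for every $t=2^{-k}$. So again $b_i=0$ if $\nu_i=0$. Otherwise choose such a $t$ in $(t_0/2,t_0]$, where $t_0^2=\nu_i/(\nu_i+q_i)$. This gives $b_i\le3\sqrt{\nu_i(\nu_i+q_i)}$, whence

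$$\sum_{i:\ \nu_i>0}b_i^2/\nu_i\le9\sum_i(\nu_i+q_i)\le c.\tag{19}$$

If $\nu=0$, then $T=0$. Otherwise, on the countable support of $\nu$, put $\mu_i=\nu_i/\|\nu\|$ and $\varphi_i(h)=(x'(0)h)_i/\mu_i$. Then (17) becomes (2), while (18) and (19) become (4) and (3), respectively. ∎

COROLLARY 4.2. *Under the assumptions of Theorem 3.2, let $W=\mathbb R^d$. There is a mapping $\Psi(a,t)$, analytic near $(0,0)$, such that $\Psi(0,0)=x_0$ and $\Psi(a,t)\in S(a)$ whenever $|a|\le t$ and $t$ is small. In particular, $\Psi(a,|a|)$ is a Lipschitzian, directionally differentiable local selection through $x_0$, analytic for $a\ne0$.*

Proof. For small $\eta$, choose $p_i^\pm\in\Gamma$ with $W$-components $\pm\eta e_i$, and put

$$\Psi(a,t)=\Phi\Big(\big(1-\tfrac{d}\eta t\big)\delta_{p_0}+\sum_{i,\pm}\frac{t\pm a_i}{2\eta}\,\delta_{p_i^\pm}\Big).\qquad∎$$

Remark 4.3. If $Z$ is a Hilbert space and $W=C(\Theta)$ with $\Theta$ compact, then every compact operator $T$ belongs to $\mathcal N_2$, and so admits analytic implicit functions.

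Indeed, $(Ta)(\vartheta)=\langle a,z(\vartheta)\rangle$ with $z$ norm continuous. Successive approximation of $z$ by finite partitions of unity $(\chi_{ji})_i$ gives $T=\sum_{j\ge1}T_j$, where

$$T_ja=\sum_i\langle a,z_{ji}\rangle\chi_{ji},\qquad\|z_{ji}\|\le c2^{-j}.$$

We now use a Gaussian argument going back to Grothendieck [8]. Fix $j$, and let $\gamma$ be a standard Gaussian vector in the span of the $z_{ji}$. Then

$$\langle a,z_{ji}\rangle=\sqrt{\pi/2}\,\|z_{ji}\|\;\mathbb E\big[\langle a,\gamma\rangle\operatorname{sign}\langle z_{ji},\gamma\rangle\big].$$

Conditioning on the finitely many sign patterns represents $T_j$ in the form (2), with $\|w_n\|\le c2^{-j}$ and $\sum\mu_n\varphi_n(a)^2\le\|a\|^2$. Multiply these $\mu_n$ by $2^{-j}$ and these $w_n$ by $2^j$, and combine the representations.

The set $\Gamma$ in Lemma 3.1 need not be small. This permits a global result.

THEOREM 4.4. *Let $W=\mathbb R^d$ and $D=[0,1]^d$. Let $\bar x:D\to X$ be continuous, with $\bar x(a)\in S(a)$. Assume that $g$ is analytic near the graph of $\bar x$, and that $(R^r)$ holds at every point of this graph. Then $\bar x$ is the uniform limit of mappings $x_N$, each analytic near $D$, with $x_N(a)\in S(a)$ for all $a\in D$.*

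Proof. We first introduce auxiliary variables, so that the constraints are given by a single power series.

By compactness, for some $r>0$ the mapping $g$ has a bounded holomorphic extension to the complex $2r$-neighborhood of the graph of $\bar x$. Choose a polynomial $q:\mathbb R^d\to X$ with $\|q-\bar x\|\le r/10$ on $D$. Then choose a closed rectangle $\Lambda\subset\mathbb C$ containing $[0,1]$ in its interior. We take it so close to $[0,1]$ that $(q(\zeta)+z,\zeta)$ lies in that neighborhood for all $\zeta\in\Lambda^d$ and all complex $z$ with $\|z\|\le r$.

Let $\Sigma=(\partial\Lambda)^d$, regard $\Xi=C(\Sigma,\mathbb C)$ as a real space, and put $\pi_a(\zeta)=\prod_i(\zeta_i-a_i)$. Define

$$\tilde g(z,\xi)=\operatorname{Re}\,\frac1{(2\pi i)^d}\int_\Sigma g(q(\zeta)+z,\zeta)\,\xi(\zeta)\,d\zeta\qquad(z\in X,\ \|z\|<r,\ \xi\in\Xi).$$

By Cauchy's formula, for real $a$ near $D$,

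$$\tilde g(z,1/\pi_a)=g(q(a)+z,a).\tag{20}$$

The mapping $\tilde g$ is linear in $\xi$. By Cauchy's inequalities and polarization, its multilinear coefficient of degree $n$ in $z$ has norm $O((\mathrm e/r)^n)$.

Now put $K=B\times C\times\mathbb R^d\times X\times\Xi$ and

$$G(x,y,a,z,\xi)=\big(\tilde g(z,\xi)-y,\ \ a,\ \ x-q(a)-z,\ \ \pi_a\xi-1\big).$$

Let $\Gamma$ be the compact set of the points

$$p(a)=\big(\bar x(a),\ g(\bar x(a),a),\ a,\ \bar x(a)-q(a),\ 1/\pi_a\big),\qquad a\in D.$$

Then $G(p(a))=(0,a,0,0)$. On the domain of $G$ use a weighted maximum norm, with weight $1$ on $z$. Take the other weights so small that $\|p(a)\|\le r/10$ on $D$. Since $3/10<1/\mathrm e$, assumption (a) of Lemma 3.1 holds with $R=3r/10$ and some $M$.

The derivative of the last two components of $G$ with respect to the free variables $(z,\xi)$ is invertible at $p(a)$. On the kernel of the full derivative of these two components, (20) shows that the first two components have the same derivative as the mapping (6). Hence $(R^r)$ implies that $G$ is regular at $p(a)$. By Lemma 1.1 and compactness, it is $\kappa$-regular on $\Gamma$ for a single $\kappa>0$. Let $\Phi$ be given by Lemma 3.1.

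Consider the Bernstein weights

$$u_N(a)=\sum_{k\in\{0,\dots,N\}^d}\ \prod_{i=1}^d\binom N{k_i}a_i^{k_i}(1-a_i)^{N-k_i}\ \delta_{p(k/N)} .$$

Under these weights $k/N$ has mean $a$ and variance at most $d/(4N)$. Since $p(\cdot)$ is uniformly continuous, $m(u_N(a))\to p(a)$ and $\sigma(u_N(a))\to0$ uniformly on $D$.

For large $N$ we therefore have $u_N(D)\subset\Delta\cap\Omega$. The mappings $\Phi\circ u_N$ are analytic near $D$ and converge uniformly to $p(\cdot)$. By (7),

$$\Phi(u_N(a))\in K,\qquad G(\Phi(u_N(a)))=(0,a,0,0)\qquad(a\in D).$$

Their $z$-components have norm at most $R<r$. So (20) shows that their $x$-components belong to $S(a)$. ∎

We return to selections passing through $x_0$. The tangent cones define the convex process

$$F(a)=\{h\in T_{x_0}B:\ g'(x_0,0)(h,a)\in T_{g(x_0,0)}C\}.$$

The relation $(LG)$ of [13] identifies its graph with the tangent cone to $\operatorname{graph}S$, and thus realizes its directions one at a time. The next theorem realizes a whole linear selection at once.

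THEOREM 4.5. *Under the assumptions of Theorem 3.2, let $W=\mathbb R^d$ and let $L:\mathbb R^d\to X$ be linear. There is a local $C^1$ selection of $S$ with $x(0)=x_0$ and $x'(0)=L$ if and only if $La\in F(a)$ for all $a$. It can be chosen of class $C^\infty$ for $a\ne0$.*

Proof. Necessity follows by differentiation. Conversely, let $t_k=2^{-k}$. By convexity, $d(x_0+th,B)=o(t)$ as $t\downarrow0$ for each $h\in T_{x_0}B$, and similarly for $C$. Hence (5) gives, for large $k$, points

$$p_{ki}^\pm=(x_0\pm t_kLe_i+o(t_k),\ \pm t_ke_i)\in\Gamma .$$

Take a smooth dyadic partition of unity $(\chi_k)$ on $\mathbb R^d\setminus\{0\}$, with $\chi_k$ supported where $t_k/(4d)\le|a|\le t_k/d$, and $|\nabla\chi_k|\le c/t_k$. For small $a\ne0$ put

$$u(a)=\sum_k\chi_k(a)\sum_{i,\pm}\Big(\frac1{2d}\pm\frac{a_i}{2t_k}\Big)\delta_{p_{ki}^\pm}.$$

Then $u(a)\in\Delta$, $\sum_pu_p(a)w_p=a$ and $\|u'(a)\|\le c/|a|$. Near a given $a$, the mapping $u$ is supported on a set of diameter $O(|a|)$.

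The selection $x(a)=\Phi(u(a))$ is $C^\infty$ for $a\ne0$, and

$$x(a)=x_0+La+\sum_pu_p(a)(x_p-x_0-Lw_p)+\rho(u(a)).$$

The sum is $o(|a|)$ and has derivative $o(1)$. By (14), the last term is $O(|a|^2)$ and has derivative $O(|a|)$. Setting $x(0)=x_0$ completes the proof. ∎

**V. Constraints of finite smoothness.** For finitely many parameters, the monomials can be replaced by nonnegative sampling kernels. We use a sampling decomposition of the kind employed by Frazier and Jawerth [6], in an iteration with smoothing in the manner of Nash and Moser.

THEOREM 5.1. *Let $W=\mathbb R^d$, and let $s>1$ be a noninteger. Assume that $x_0\in S(0)$, that $g$ is $C^s$ near $(x_0,0)$, and that $(R^r)$ holds there. Then, for every neighborhood $\mathscr U$ of $x_0$, there is a $C^s$ selection of $S$ defined near $0$ with values in $\mathscr U$.*

Proof. Write $p=(x,y)$, and translate $(x_0,g(x_0,0))$ to the origin. Let $K$ be the translate of $B\times C$, and put

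$$K_1=K\cap\mathbb B,\qquad G(p,a)=g(x,a)-y,\qquad A=G'_p(0,0).$$

By Lemma 1.1, for each $y\in Y$ we can choose $\lambda(y)\in\kappa^{-1}\|y\|K_1$ with $A\lambda(y)=y$.

Let $\chi$ be smooth, compactly supported, and equal to $1$ near $0$. Put

$$N(p,a)=\chi(a)\big(\eta^{-1}G(\eta p,\eta^2a)-Ap\big).$$

Since $s>1$, the $C^s$ norm $\delta$ of $N$ on $\{\|p\|<2\}\times\mathbb R^d$ tends to $0$ with $\eta$. It suffices to find, for small $\delta$, a $C^s$ mapping $p:\mathbb R^d\to K_1$ with $Ap(a)+N(p(a),a)=0$. The required selection is then obtained from $\eta\,p(a/\eta^2)$.

Let $\theta$ be a real Schwartz function whose Fourier transform $\int\theta(a)\mathrm e^{-i\langle\xi,a\rangle}da$ equals $1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Let $\Pi_j$ denote convolution with $2^{jd}\theta(2^j\cdot)$. These operators are uniformly bounded in the supremum norm. By vanishing of moments,

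$$\|\Pi_jy-y\|_\infty\le c2^{-js}\|y\|_{C^s}.$$

Let $y$ be a sum of bounded functions in the ranges of $\Pi_j$ and $\Pi_{j-1}$. Poisson's formula gives

$$y(a)=\sum_{n\in\mathbb Z^d}\theta(2^{j+1}a-n)\,y_{(n)},\qquad y_{(n)}=y(2^{-j-1}n).$$

Write $\theta=\theta_+-\theta_-$, where $\theta_-(a)=c(1+|a|^2)^{-d}$ and $c$ is so large that $\theta_+\ge0$. Define the *lift* of $y$ at level $j$ by

$$v(a)=\sum_n\big[\theta_+(2^{j+1}a-n)\,\lambda(y_{(n)})+\theta_-(2^{j+1}a-n)\,\lambda(-y_{(n)})\big].$$

The weights are nonnegative, and $K_1$ is closed, convex and contains $0$. Hence

$$Av=y,\qquad v(a)\in c\|y\|_\infty K_1,\qquad\|D^iv\|_\infty\le c2^{ji}\|y\|_\infty\quad(0\le i\le\lceil s\rceil).\tag{21}$$

Starting from $p_{-1}=0$ and $y_{-1}=0$, define

$$y_j=-\Pi_jN(p_{j-1}(\cdot),\cdot),\qquad p_j=p_{j-1}+v_j,$$

where $v_j$ is the lift of $y_j-y_{j-1}$ at level $j$. Then $Ap_j=y_j$. Put $b_j=\|y_j-y_{j-1}\|_\infty$.

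Suppose that $b_i\le\beta2^{-is}$ for all $i\le j$. By (21), $p_j$ takes values in $c\beta K_1$ and has $C^s$ norm at most $c\beta$. For the Hölder seminorm, split the sum at $2^i\approx|a-a'|^{-1}$; both geometric sums converge because $s$ is not an integer. Fix $\beta>0$ so that $c\beta\le1$. The chain rule then gives $\|N(p_j,\cdot)\|_{C^s}\le c\delta$. Since

$$y_{j+1}-y_j=-(\Pi_{j+1}-\Pi_j)N(p_j,\cdot)-\Pi_j\big(N(p_j,\cdot)-N(p_{j-1},\cdot)\big),$$

we obtain $b_{j+1}\le c\delta(2^{-js}+b_j)$. Also $b_0\le c\delta$. For small $\delta$, induction gives $b_j\le\beta2^{-js}$ for every $j$.

Thus $p_j$ converges uniformly to a $C^s$ mapping $p$ with values in $K_1$, and $Ap=\lim y_j=-N(p,\cdot)$. ∎

**VI. Comparison of regularity conditions and conclusions.** Penot's weaker condition $(R)$ is obtained from $(R^r)$ by replacing the radial cones with their closures. It is not sufficient here. Take

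$$Y=\ell_2,\qquad C=\{y:|y_n|\le4^{-n}\},\qquad g(x,a)=a\,(2^{-n})_n .$$

Then $T_0C=Y$, so $(R)$ holds, but $S(a)$ is empty for $a\ne0$. In fact, for right-hand side perturbations, Theorem 3.2 together with local solvability characterizes $(R^r)$.

PROPOSITION 6.1. *Let $W=Y$ and $g(x,w)=g_0(x)+w$, with $g_0$ Fréchet differentiable at $x_0$. Suppose that a bounded set $\Gamma\subset\operatorname{graph}S$ contains $p_0=(x_0,0)$ and projects onto a neighborhood of $0\in W$. If some mapping on $\Delta$ satisfies (12) and (13), then $(R^r)$ holds at $p_0$.*

Proof. Apply (12) and (13) to $(1-t)\delta_{p_0}+t\delta_p$. It follows that every small $w$ has a point $x\in S(w)$ with $\|x-x_0\|\le c\|w\|$. Putting $y=g_0(x)+w\in C$, we get

$$w=(y-g_0(x_0))-g_0'(x_0)(x-x_0)+o(\|w\|).$$

For small $\kappa$, Lemma 1.1(a) therefore applies to the operator $(h,k)\mapsto k-g_0'(x_0)h$ and the set $\big((B-x_0)\times(C-g_0(x_0))\big)\cap\mathbb B$. The image of this set contains a ball about $0$, which gives $(R^r)$. ∎

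Theorem 3.2 also gives a normal form for the extremal value function. Suppose that restricting $(\mathscr P_w)$ to pairs in $\Gamma$ does not change its value. This holds for small $w$ if there are optimal solutions tending to $x_0$ as $w\to0$. By (12) and the identity $\Phi(\delta_p)=x_p$,

$$f_{\inf}(w)=\inf\Big\{f(\Phi(u),w):\ u\ge0,\ \sum_pu_p=1,\ \sum_pu_pw_p=w\Big\}.$$

Thus, for analytic $f$, the extremal value is that of an analytic program with linear constraints in standard form, whatever the geometry of $B$ and $C$.

Some cases are not settled here. Theorem 4.1 gives no criterion at the orders $s=1$ and $s=2$. Theorem 5.1 does not assert preservation of integer smoothness or of the class $C^\infty$. Finally, the necessity in Theorem 4.1 uses the decision space $\ell_1$, and we have not determined the exact class of operators when only Hilbert spaces $X$ are allowed.
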